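# Memoryless Joint Access Point Selection and Power Allocation: Exact Convergence and Finite-Time Bounds for Approximate Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the uplink game of Hong, Garcia, Barrera and Wilson, each of $N$ users picks one access point and spreads its power over that access point's channels. Their convergence theorems require a memory of length at least $N$ and give no time bound. We keep their model: static positive gains, disjoint bands, synchronous slots and exact interference feedback. Let $\Lambda=1+K\log(1+N\,\mathrm{snr})$, where $K$ is the number of channels and $\mathrm{snr}$ is the largest single-user signal-to-noise ratio. We give a simultaneous algorithm that stores no history, has no inner loop, and converges almost surely to an exact equilibrium for every channel realization. It needs a clock and upper bounds on $N$ and $\Lambda$. Within $O(\Lambda^2\epsilon^{-3}\log^2(1/\epsilon)\log 2N)$ expected slots it reaches a state in which every user obtains a fraction $1-\epsilon$ of its best-response rate. A second algorithm uses probing transmissions, needs neither bound, and stops at such a state after $O(\Lambda/\epsilon^2)$ expected slots. For fixed $\epsilon\le1/3$, this order is worst-case optimal among algorithms in which a user does not move before it has had an improving move. For fixed $K$, $\mathrm{snr}$ and $\epsilon$, both bounds are polylogarithmic in $N$, whereas the original JASPA algorithm can need $\Omega(N)$ iterations.

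## I. Introduction

This paper studies how quickly the mobile users (MUs) of an uplink network can settle on their access points (APs) and transmit powers without a coordinator. Each MU makes a discrete choice, its AP, and a continuous one, its power on each channel of that AP. Updating one MU at a time is slow in a large network. Updating many at once can make them rush to the same channels.

Reference [1], which extends [2], formulates this problem as a game and calls its pure Nash equilibria *joint equilibrium profiles* (JEPs). Its main convergence results, Theorems 3 and 4, state that two algorithms converge to a JEP with probability 1 when each MU remembers $M\ge N$ iterations. The first, JASPA, solves the power allocation game to equilibrium between consecutive AP selections, for example by iterative water-filling (WF) [3]. The second, J-JASPA, avoids this inner loop, but each AP stores a record for every set of MUs that it has served. Neither theorem gives a rate. Two lighter variants, Se-JASPA and Si-JASPA, are supported by simulations. Related association games are treated in [4]–[6], and [6] also lets users switch at random. We know of no bound sublinear in $N$ for the game of [1].

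Fast concurrent dynamics are known for other games. References [7] and [8] balance identical jobs in time doubly logarithmic in their number. References [9] and [10] treat infinitesimal or splittable demands. The closest work in method is [11], which shows that a potential improves in expectation under damped concurrent moves in symmetric congestion games. Its bound is logarithmic in the number of players, but it exempts a fraction of them. Reference [12] satisfies all players of such games up to a relative error, under a bounded-jump condition, using polynomially many sequential moves. We borrow random damping, relative thresholds and the expected-potential argument from these works. Their bounds do not apply here, because the MUs have arbitrary unequal gains, cannot split between APs, and may individually dominate a channel.

Call a state an *$\epsilon$-JEP* if every MU obtains at least a fraction $1-\epsilon$ of its best-response rate. Under the assumptions of [1], we prove the following.

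1. The memory, the inner loop and the AP records can all be removed. Given a clock and bounds on $N$ and $\Lambda$, a memoryless algorithm converges almost surely to an exact JEP, even in the presence of ties. The same algorithm reaches an $\epsilon$-JEP in $O(\Lambda^2\epsilon^{-3}\log^2(1/\epsilon)\log 2N)$ expected slots (Theorem 1).
2. With the same feedback and one-slot probing transmissions, the MUs find and recognize an $\epsilon$-JEP in $O(\Lambda/\epsilon^2)$ expected slots. This bound depends on $N$ only through $\Lambda$ (Theorem 2).
3. If no MU moves before it has had an improving move, reaching a $1/3$-JEP can take $\Omega(\Lambda)$ slots (Theorem 3). Also, Se-JASPA, and JASPA and Si-JASPA with $M\ge N$, need $\Omega(N)$ iterations on a network with $\Lambda=O(\log N)$ (Proposition 2).

Section II describes the game. Sections III and IV present the two algorithms, Section V gives the lower bounds, and Section VI concludes. The convergence proofs are in the Appendix.

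*Notations:* Subscripts index MUs and superscripts index channels. Inequalities between vectors hold entrywise, norms are Euclidean, and logarithms are natural. Constants hidden in $O(\cdot)$ are absolute unless a parameter is said to be fixed.

## II. The Network and the Game

### A. System Model

There are $N$ MUs, $W$ APs and $K$ channels. MU $i$ has a power budget $P_i>0$. We use the assumptions of [1].

**A-1)** The APs own disjoint nonempty channel sets $\mathcal K_w$, which cover all channels. Receivers treat interference as noise.

**A-2)** In each slot an MU transmits to one AP of its choice. The normalized gains $g_i^k=|h_{i,w}^k|^2/n_w^k$, $k\in\mathcal K_w$, are positive and constant in time. Here $h_{i,w}^k$ is the channel coefficient and $n_w^k$ is the noise power.

**A-3)** Slots are synchronous. Each MU knows its own gains, and after each slot it learns exactly the noise plus interference that it faces on every channel.

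We describe the powers $p_i^k$ by the received values $x_i^k=g_i^kp_i^k$. At AP $w$, MU $i$ chooses from the polytope

$$\mathcal X_{i,w}=\Big\{\mathbf x_i\in\mathbb R_+^K:\ x_i^k=0\text{ for }k\notin\mathcal K_w,\ \ \sum_k x_i^k/g_i^k\le P_i\Big\}.$$

A *state* $(\mathbf a,\mathbf x)$ consists of an association profile $\mathbf a$ and vectors $\mathbf x_i\in\mathcal X_{i,\mathbf a[i]}$. Define the loads, the noise plus interference, and the rate function by

$$L^k=1+\sum_jx_j^k,\qquad \mathbf Z_i=\mathbf L-\mathbf x_i,\qquad \rho(\mathbf y;\mathbf Z)=\sum_k\log\Big(1+\frac{y^k}{Z^k}\Big).$$

The rate of MU $i$ is $r_i=\rho(\mathbf x_i;\mathbf Z_i)$. We omit the factor $1/K$ used in [1], which does not affect equilibria.

### B. Equilibria and the Potential

Let $\mathbf y_{i,w}$ be the WF solution, that is, the unique maximizer of $\rho(\cdot\,;\mathbf Z_i)$ on $\mathcal X_{i,w}$. Let $b_{i,w}$ be its value, and put $b_i=\max_wb_{i,w}$.

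**Definition 1.** A state is an *$\epsilon$-JEP* if $r_i\ge(1-\epsilon)b_i$ for all $i$. A *JEP* is a $0$-JEP.

The potential of [1], multiplied by $K$, is $\Psi(\mathbf x)=\sum_k\log L^k$. It is nonnegative and concave on the nonnegative orthant. From now on, $\Lambda$ denotes any number such that

$$\Lambda\ge1+\Psi(\mathbf x)\quad\text{in every state.}$$

One valid choice is $\Lambda=1+K\log(1+N\,\mathrm{snr})$ with $\mathrm{snr}=\max_{i,k}g_i^kP_i$.

We use three elementary facts:

$$\Psi(\mathbf y,\mathbf x_{-i})-\Psi(\mathbf x)=\rho(\mathbf y;\mathbf Z_i)-r_i,\tag{1}$$

$$\sum_k\frac{x_i^k}{L^k}\le r_i,\qquad \mathbf Z_i\ge e^{-r_i}\mathbf L,\qquad \sum_ir_i\le\Psi(\mathbf x),\tag{2}$$

$$\mathbf Z\le c\,\mathbf Z',\ c\ge1\quad\Longrightarrow\quad\rho(\mathbf y;\mathbf Z')\le c\,\rho(\mathbf y;\mathbf Z).\tag{3}$$

Identity (1) is immediate. For (2), fix $k$ and put $\sigma_i=x_i^k/L^k$. Channel $k$ contributes $-\log(1-\sigma_i)\ge\sigma_i$ to $r_i$, and $\prod_i(1-\sigma_i)\ge1-\sum_i\sigma_i=1/L^k$. Fact (3) follows from $1+cu\le(1+u)^c$.

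By (2), the average rate is at most $\Lambda/N$. A fixed additive tolerance would therefore say little about most MUs of a large network. This is why Definition 1 uses a relative tolerance.

### C. Active Users and Their Targets

Both algorithms use thresholds $0<\theta\le\kappa\le1/4$ as follows.

- If $r_i<(1-\kappa)b_i$, the *target* of MU $i$ is $(w,\mathbf y_{i,w})$, where $w$ is the first AP with $b_{i,w}=b_i$.
- Otherwise, if $r_i<(1-\theta)b_{i,\mathbf a[i]}$, its target is $(\mathbf a[i],\mathbf y_{i,\mathbf a[i]})$.
- Otherwise it has no target.

An MU with a target is *active*, and $\mathcal U$ denotes the set of active MUs. For $i\in\mathcal U$, write $\mathbf y_i$ for the target vector and $v_i=\rho(\mathbf y_i;\mathbf Z_i)$ for its rate. Then

$$r_i<(1-\theta)v_i,\qquad v_i\ge(1-\kappa)b_i.\tag{4}$$

If the target is at a different AP, then also $v_i-r_i>\kappa v_i$.

The *volume* of a set $\mathcal S\subseteq\mathcal U$ is $V=\sum_{i\in\mathcal S}v_i$. It controls the effect of $\mathcal S$ on the loads:

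$$\sum_k\sum_{i\in\mathcal S}\frac{x_i^k}{L^k}\le V,\qquad \sum_k\sum_{i\in\mathcal S}\frac{y_i^k}{L^k}\le e^V-1.\tag{5}$$

The first bound follows from (2) and (4). The second sum is at most $\prod_{i\in\mathcal S}\prod_k(1+y_i^k/Z_i^k)-1=e^V-1$.

## III. A Memoryless Algorithm

### A. The ML-JASPA Algorithm

Time is divided into stages $s=1,2,\dots$. Stage $s$ lasts $T_s$ slots and has parameters

$$\kappa_s=2^{-s-1},\qquad\theta_s=\frac{\kappa_s}{s},\qquad\lambda_s=\frac{\theta_s}{4\Lambda},\qquad T_s=\Big\lceil\frac{1056\,\Lambda^2\log(87N)}{\theta_s^2\kappa_s}\Big\rceil.\tag{6}$$

The initial state is arbitrary. In every slot of stage $s$, all MUs perform the following steps simultaneously.

1. **Compute the target.** Apply the rule of Section II-C with thresholds $(\theta_s,\kappa_s)$.
2. **Toss a coin.** Independently draw $\xi_i\in\{0,1\}$ with $\Pr(\xi_i=1)=\lambda_s$.
3. **Move.** If MU $i$ is active and $\xi_i=1$, it adopts its target for the next slot. Otherwise it keeps its strategy.

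**Remark 1.** An MU retains only its current strategy and the slot index, and the APs store nothing. In (6), and hence in the bounds below, $N$ may be replaced by any upper bound. The condition $M\ge N$ in [1] also presupposes such a bound.

**Remark 2.** The threshold $\kappa_s$ is a vanishing, relative version of the connection cost in [1, Remark 4]. The condition $\kappa_s/\theta_s\to\infty$ prevents endless switching between tied APs.

### B. The Convergence of the ML-JASPA Algorithm

The main step is to show that a move probability of order $\theta/\Lambda$ is safe, however many MUs are active. The rates sum to at most $\Lambda$, so the departure of a random $\lambda$-fraction of the MUs costs at most about $\lambda\Lambda$ in expected potential. If the movers congest their destinations, the growth of the loads there already repays this cost.

**Lemma 1.** *Let $B=\sum_{i\in\mathcal U}v_i$. Suppose each active MU moves to its target independently with probability $\lambda=\theta/(4\Lambda)$. Then the new state $\mathbf x'$ satisfies*

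$$\mathbb E\,\Psi(\mathbf x')-\Psi(\mathbf x)\ge\frac\theta4\min\{\lambda B,1\}.$$

The next lemma says that an MU with a small rate stays nearly satisfied while little volume moves.

**Lemma 2.** *Consider states at times $0,\dots,n$, each obtained from the previous one by moving some active MUs to their targets. Suppose the total volume moved is at most $\kappa$. If MU $i$ moves or is inactive at some time $t<n$, and $r_i(n)\le\kappa$, then $r_i(n)\ge(1-7\kappa)b_i(n)$.*

The two lemmas bound the time spent away from equilibrium.

**Proposition 1.** *Run steps 1)–3) for $T$ slots from any state, with fixed $0<\theta\le\kappa\le1/4$ and $\lambda=\theta/(4\Lambda)$. For every $\delta\in(0,1)$, the expected number of slots whose state is not a $7\kappa$-JEP is at most*

$$\delta T+\frac{33\,\Lambda^2\log(eN/\delta)}{\theta^2\kappa}.$$

We can now state the main result.

**Theorem 1.** *Under A-1)–A-3), for every channel realization and every initial state, ML-JASPA with the parameters (6) has the following properties.*

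*(a) With probability 1, there are only finitely many changes of AP, and the sequence of states converges to a JEP.*

*(b) For every $\epsilon\in(0,1/2]$, the expected number of slots before the first $\epsilon$-JEP is*

$$O\big(\Lambda^2\,\epsilon^{-3}\log^2(1/\epsilon)\,\log 2N\big).$$

*Moreover, in every stage with $7\kappa_s\le\epsilon$, the expected fraction of slots spent at $\epsilon$-JEPs is at least $15/16$.*

For fixed $K$, $\mathrm{snr}$ and $\epsilon$, the bound in (b) is $O(\log^3 2N)$. It does not depend on the smallest gain or on the smallest power budget.

## IV. An Extension Based on Probing

ML-JASPA keeps its move probability small even when few MUs are active. We now let the MUs measure the demand for moves and adapt to it. Computing sums by superposition of signals is a known idea [13]. Here it needs no feedback beyond A-3).

### A. The P-JASPA Algorithm

Fix $\epsilon\in(0,1)$, and set $\theta=\kappa=\epsilon/7$ and $\eta=\theta/12$. MU $i$ is then active exactly when $r_i<(1-\theta)b_i$, and in that case $v_i=b_i$. Call an active MU *small* if $v_i\le\eta$, and *large* otherwise. Its *weight* is $\omega_i=v_i$ if it is small and $\omega_i=2\eta$ if it is large. Write $\omega(\mathcal S)=\sum_{i\in\mathcal S}\omega_i$.

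For an active MU, put

$$\ell_i(\alpha)=\sum_k\frac{\alpha y_i^k-x_i^k}{L^k}.$$

Clearly $\ell_i(0)\le0$. Concavity of $\Psi$, together with (1) and (4), gives

$$\ell_i(1)\ge v_i-r_i>\theta v_i\ge\theta\omega_i/2.\tag{7}$$

So MU $i$ can compute $\alpha_i\in(0,1)$ with $\ell_i(\alpha_i)=\theta\omega_i/2$.

To *probe* a set $\mathcal S\subseteq\mathcal U$, its members use $\alpha_i\mathbf y_i$ at their target APs for one slot and then return to their previous strategies. If $\widetilde{\mathbf L}$ is the load vector in that slot, then

$$\frac2\theta\sum_k\Big(\frac{\widetilde L^k}{L^k}-1\Big)=\omega(\mathcal S).$$

Every MU can evaluate the left side from its feedback and its own signal. Thus all MUs learn $\omega(\mathcal S)$.

Starting from any state, the MUs repeat the following iteration.

1. **Observe.** Transmit for one slot in the current state, and compute targets and weights.
2. **Test.** Probe $\{i:r_i<(1-\epsilon)b_i\}$. If its weight is zero, stop.
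3. **Choose a class.** Probe the set of large MUs. If it is nonempty, call it $\mathcal C$. Otherwise put $\mathcal C=\mathcal U$ and probe $\mathcal C$.
4. **Sample.** If $\omega(\mathcal C)\le2\eta$, put $\mathcal S=\mathcal C$. Otherwise each member of $\mathcal C$ joins $\mathcal S$ independently with probability $q=\eta/(2\omega(\mathcal C))$. Probe $\mathcal S$.
5. **Commit.** If $\omega(\mathcal S)\le2\eta$, the members of $\mathcal S$ move to their targets.

**Remark 3.** An iteration takes at most five slots, and only the state is carried to the next iteration. The MUs need no identifiers and no knowledge of $N$ or $\Lambda$.

### B. The Convergence of the P-JASPA Algorithm

**Theorem 2.** *Under A-1)–A-3), for every $\epsilon\in(0,1)$, every channel realization and every initial state, P-JASPA stops with probability 1, and its final state is an $\epsilon$-JEP. The expected number of slots, including probes, is $O(\Lambda/\epsilon^2)$.*

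## V. Lower Bounds

### A. The Dependence on $\Lambda$

Call an algorithm *conservative* if an MU keeps its initial strategy for as long as that strategy has been a best response in every slot so far. No restriction is placed on memory, communication or later behavior. ML-JASPA and P-JASPA are conservative, since only active MUs move or probe.

**Theorem 3.** *For every $W\ge2$, there are a network with $N=K=W$, for which $\Lambda=3W+1$ is valid, and an initial state from which no conservative algorithm reaches a $1/3$-JEP before slot $W-1$. Here the initial state is slot $0$.*

*Proof.* AP $j$ owns channel $j$, and all budgets are 1. Set $g_1^1=1/2$, $g_j^j=4$ for $j\ge2$, and $g_j^{j+1}=12$ for $j<W$. All other gains equal $1/(4W)$, so together they add at most $1/4$ to any load. Every load is at most $17.25<e^3$, which makes $\Lambda=3W+1$ valid. Initially MU $j$ uses AP $j$ at full power.

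We first show by induction that in slot $t$ all MUs $j\ge t+1$ have their initial strategies. Suppose this holds up to slot $t$, and let $j\ge t+2$. So far MUs $j-1$, $j$ and $j+1$ (if it exists) have not moved. The signal-to-interference-plus-noise ratio (SINR) of MU $j$ has therefore always been at least $4/1.25=3.2$. No other AP has offered it more than $12/5$. Hence it keeps its strategy in slot $t+1$.

Next we show by induction on $j$ that, in a $1/3$-JEP, each MU $j<W$ uses AP $j+1$ with power above $1/3$. That AP always offers it an SINR of at least $12/5.25=16/7$, so

$$r_j\ge\tfrac23\log\tfrac{23}{7}>\log\tfrac95.$$

At any other AP its SINR is at most $4/5$. For AP $j$ with $j\ge2$, this uses the induction hypothesis. So MU $j$ is at AP $j+1$. Let $u\in(0,12]$ be its full-power SINR there. Since $(1+u/3)^3<(1+u)^2$ in this range, a power of at most $1/3$ would give $r_j<\frac23b_j$. This completes the induction.

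A $1/3$-JEP thus requires MU $W-1$ to have moved, which is impossible before slot $W-1$. ∎

For each fixed $\epsilon\le1/3$, Theorems 2 and 3 show that the optimal worst-case expected time of a conservative algorithm is $\Theta(\Lambda)$.

### B. Comparison with the Earlier Algorithms

We take the random choices in the algorithms of [1] to be independent, and uniform where no other distribution is specified.

**Proposition 2.** *For every $N\ge2$ there is a network with $W=K=2$, for which $\Lambda=2+\log(N+1)$ is valid, with the following property. Run Se-JASPA, or run JASPA or Si-JASPA with $M\ge N$. With probability at least $1-N(7/8)^N$, no iteration $t\le N/2$ is at a $1/2$-JEP.*

*Proof.* Let $P_i=1$, $g_i^1=1$ and $g_i^2=1/(4N)$. AP 1 always offers a rate of at least $\log(1+1/N)\ge(\log2)/N$. AP 2 offers at most $1/(4N)$. Hence no state with an MU at AP 2 is a $1/2$-JEP.

In JASPA and Si-JASPA, the current AP is an eligible reply. So each MU, independently with probability $1/4$, starts at AP 2 and records AP 2 as its first reply. Let $n$ be the number of such MUs. In iteration $t$, with $1\le t\le N/2$, an MU samples its AP from a distribution that gives its first reply probability at least $1-(t-1)/M\ge1/2$. AP 2 is therefore empty with probability at most $\mathbb E\,2^{-n}=(7/8)^N$. The same bound holds for $t=0$, and a union bound gives the claim.

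In Se-JASPA, at least $N/2$ MUs have not yet had a turn. The probability that none of them started at AP 2 is at most $2^{-N/2}$. ∎

On this network, ML-JASPA reaches a $1/2$-JEP in $O(\log^3N)$ expected slots, and P-JASPA does so in $O(\log N)$.

## VI. Conclusion

With static channels and exact synchronous feedback, almost sure convergence to a JEP requires no stored history and no inner loop. For fixed $K$, $\mathrm{snr}$ and $\epsilon$, an $\epsilon$-JEP is reached in expected time polylogarithmic in the number of MUs. With probing, the dependence on $\Lambda$ is optimal among conservative algorithms.

We have not bounded the time of the last AP change, and we do not claim that the exponents of $\epsilon$ are optimal. The constants were chosen to keep the proofs short and are too large for direct use. It remains open whether a memoryless rule can attain linear dependence on $\Lambda$. Our results also do not decide whether Si-JASPA itself converges.

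## VII. Appendix

### A. Proof of Lemma 1

All sums over MUs in this proof range over $\mathcal U$. Let $\xi_i$ indicate that MU $i$ moves. We first remove the old signals of the movers, which leaves the loads $L_-^k=L^k-\sum_i\xi_ix_i^k$, and then add their new signals. Thus $\Psi(\mathbf x')-\Psi(\mathbf x)=G-H$, where

$$H=\sum_k\log\frac{L^k}{L_-^k},\qquad G=\sum_k\log\Big(1+\frac{\sum_i\xi_iy_i^k}{L_-^k}\Big).$$

**Step 1) The loss.** Fix $k$, and put $\sigma_i=x_i^k/L^k$ and $\sigma=\sum_i\sigma_i\le1-1/L^k$. The $k$th term of $H$ is

$$H^k=-\log\Big(1-\sum_i\xi_i\sigma_i\Big)=\sum_{m\ge1}\frac1m\Big(\sum_i\xi_i\sigma_i\Big)^m.$$

In the expansion of the $m$th power, every monomial other than the terms $(\xi_i\sigma_i)^m$ involves at least two distinct MUs. Hence

$$\mathbb E\Big(\sum_i\xi_i\sigma_i\Big)^m\le\lambda\sum_i\sigma_i^m+\lambda^2\sigma^m.$$

Put $R^k=-\sum_i\log(1-\sigma_i)$ and $z=-\log(1-\sigma)$. Summing over $m$ gives $\mathbb EH^k\le\lambda R^k+\lambda^2z$.

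We have $z\le\log L^k\le\Lambda-1$ and $\sigma=1-e^{-z}\ge z/(1+z)$. So $z\le\Lambda\sigma\le\Lambda R^k$. Now sum over $k$, and use $\lambda\Lambda=\theta/4$, (2) and (4):

$$\mathbb EH\le\Big(1+\frac\theta4\Big)\lambda\sum_ir_i\le\Big(1+\frac\theta4\Big)\min\Big\{(1-\theta)\lambda B,\ \frac\theta4\Big\}.\tag{8}$$

**Step 2) The gain.** Put $u_i^k=y_i^k/Z_i^k$, so that $v_i=\sum_k\log(1+u_i^k)$. Every mover has $L_-^k\le Z_i^k$. Therefore

$$G\ge\sum_k\log\Big(1+\sum_i\xi_iu_i^k\Big)=\sum_i\xi_i\sum_k\log\Big(1+\frac{u_i^k}{1+\sum_{j<i}\xi_ju_j^k}\Big).$$

The last denominator is at most $\prod_{j<i}(1+u_j^k)^{\xi_j}\le\exp(\sum_{j<i}\xi_jv_j)$. By (3),

$$G\ge\sum_i\xi_iv_i\exp\Big(-\sum_{j<i}\xi_jv_j\Big).$$

Independence and Jensen's inequality give

$$\mathbb EG\ge\sum_i\lambda v_i\exp\Big(-\lambda\sum_{j<i}v_j\Big)\ge\int_0^{\lambda B}e^{-u}\,du=1-e^{-\lambda B}.\tag{9}$$

**Step 3) The balance.** Put $A=\lambda B$. If $A\le\theta$, then (8) and (9) yield

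$$\mathbb E(G-H)\ge A-\frac{A^2}2-\Big(1-\frac{3\theta}4\Big)A\ge\frac{\theta A}4.$$

If $A>\theta$, then, since $\theta\le1/4$, they yield

$$\mathbb E(G-H)\ge\theta-\frac{\theta^2}2-\Big(1+\frac\theta4\Big)\frac\theta4\ge\frac\theta4.$$

The lemma follows in both cases. ∎

### B. Proof of Lemma 2

Let $t<n$ be the last time at which MU $i$ moves or is inactive. Then $\mathbf x_i(n)=\mathbf x_i(t+1)$. By (4), or by inactivity,

$$\rho(\mathbf x_i(n);\mathbf Z_i(t))\ge(1-\kappa)b_i(t).\tag{10}$$

By (5), a step of volume $V$ multiplies each load by a factor in $[1-V,e^V]$. The volumes sum to at most $\kappa\le1/4$, so

$$e^{-2\kappa}\mathbf L(t)\le(1-\kappa)\mathbf L(t)\le\mathbf L(n)\le e^\kappa\mathbf L(t).$$

Since $r_i(n)\le\kappa$, (2) gives $\mathbf Z_i(n)\ge e^{-\kappa}\mathbf L(n)$.

We also have $\mathbf Z_i(t)\ge e^{-2\kappa}\mathbf L(t)$. If MU $i$ moves at time $t$, this follows from (2) and $r_i(t)\le v_i(t)\le\kappa$. If it does not move, then $\mathbf x_i(t)=\mathbf x_i(n)\le\kappa\mathbf L(n)\le\kappa e^\kappa\mathbf L(t)$, and $1-\kappa e^\kappa\ge e^{-2\kappa}$ for $\kappa\le1/4$.

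Combining these bounds with $\mathbf Z_i\le\mathbf L$, we obtain

$$e^{-3\kappa}\mathbf Z_i(t)\le\mathbf Z_i(n)\le e^{3\kappa}\mathbf Z_i(t).$$

Now (3) and (10) give

$$r_i(n)\ge e^{-3\kappa}(1-\kappa)b_i(t)\ge e^{-6\kappa}(1-\kappa)b_i(n)\ge(1-7\kappa)b_i(n).\qquad∎$$

### C. Proof of Proposition 1

Number the slots $0,\dots,T-1$. Let $B_t$ be the volume of the active MUs in slot $t$, let $V_t$ be the volume of those that then move, and put $D_t=\min\{\lambda B_t,1\}$. Since $0\le\Psi\le\Lambda$, Lemma 1 gives

$$\sum_t\mathbb ED_t\le4\Lambda/\theta.\tag{11}$$

The conditional mean of $V_t$ is $\lambda B_t$, so Jensen's inequality gives $\mathbb E\min\{V_t,1\}\le\mathbb ED_t$.

Put $J=\log(eN/\delta)\ge1$ and $\tau=\lceil\lambda^{-1}\log(N/\delta)\rceil\le4\Lambda J/\theta$. Consider three conditions on a slot $t\ge\tau$:

1. Every MU drew $\xi_i=1$ in at least one of the slots $t-\tau,\dots,t-1$.
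2. $V_{t-\tau}+\dots+V_{t-1}\le\kappa$.
3. $B_t\le\kappa$.

If all three hold, the state in slot $t$ is a $7\kappa$-JEP. Indeed, an inactive MU has $r_i\ge(1-\kappa)b_i$. An active MU has $r_i\le B_t\le\kappa$. When it drew $\xi_i=1$, it either moved or was inactive, so Lemma 2 applies to it.

We count the expected failures of each condition. Condition 1 fails with probability at most $Ne^{-\lambda\tau}\le\delta$ in each slot.

If condition 2 fails, then $\sum_{t'=t-\tau}^{t-1}\min\{V_{t'},1\}>\kappa$. Each slot lies in at most $\tau$ such windows. By Markov's inequality and (11), the expected number of these failures is at most

$$\frac\tau\kappa\cdot\frac{4\Lambda}\theta\le\frac{16\Lambda^2J}{\theta^2\kappa}.$$

If condition 3 fails, then $D_t\ge\lambda\kappa$. The expected number of these failures is at most $4\Lambda/(\theta\lambda\kappa)=16\Lambda^2/(\theta^2\kappa)$.

Finally, there are at most $\tau\le\Lambda^2J/(\theta^2\kappa)$ slots with $t<\tau$. Adding the four contributions proves the claim. ∎

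### D. Proof of Theorem 1

Let $\bar\Psi(\mathbf a)$ be the maximum of $\Psi$ over the states with association $\mathbf a$. We need an error bound of the standard Luo–Tseng type [14], and we include its short proof.

**Lemma 3.** *There is a constant $C_0$, depending on the network, such that every state satisfies*

$$\bar\Psi(\mathbf a)-\Psi(\mathbf x)\le C_0\sum_i\big(b_{i,\mathbf a[i]}-r_i\big).$$

*Proof.* We use Hoffman's theorem [15]. It states that, for a nonempty polyhedron $Q=\{\mathbf x:A\mathbf x\le\mathbf c,\ E\mathbf x=\mathbf f\}$, there is $h<\infty$ such that

$$\operatorname{dist}(\mathbf x,Q)\le h\big(\|(A\mathbf x-\mathbf c)^+\|+\|E\mathbf x-\mathbf f\|\big)\quad\text{for all }\mathbf x.$$

Fix $\mathbf a$ and put $\Delta=\bar\Psi(\mathbf a)-\Psi(\mathbf x)$. The attainable load vectors form a compact convex set, on which $\sum_k\log L^k$ is $e^{-2\Lambda}$-strongly concave. So the optimal load vector $\mathbf L^*$ is unique, and $\Delta\ge\frac12e^{-2\Lambda}\|\mathbf L-\mathbf L^*\|^2$.

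The maximizers of $\Psi$ are the feasible points with load $\mathbf L^*$, and they form a polyhedron. By Hoffman's theorem, some maximizer $\mathbf x+\mathbf d$ satisfies $\|\mathbf d\|^2\le c\Delta$, where $c\ge1$ does not depend on $\mathbf x$. Concavity gives $\langle\nabla\Psi(\mathbf x),\mathbf d\rangle\ge\Delta$.

The vector $\mathbf x_i+\mathbf d_i/c$ is feasible for MU $i$, and the Hessian of $\rho(\cdot\,;\mathbf Z_i)$ has eigenvalues at least $-1$. Therefore

$$\sum_i\big(b_{i,\mathbf a[i]}-r_i\big)\ge\frac{\langle\nabla\Psi(\mathbf x),\mathbf d\rangle}{c}-\frac{\|\mathbf d\|^2}{2c^2}\ge\frac{\Delta}{2c}.$$

Take $C_0$ to be the largest value of $2c$ over the finitely many profiles $\mathbf a$. ∎

**Step 1) Eventually MUs move one at a time, and each stage ends at rest.** In every state,

$$b_{i,w}\ge\mu:=\min\Big\{1,\ \min_{j,k}\log\big(1+g_j^kP_je^{-\Lambda}\big)\Big\}>0.$$

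Let $\lambda(t)$ be the move probability in slot $t$, and let $\mathcal U_t$ be the active set. If $\mathcal U_t\ne\emptyset$, Lemma 1 and the relation $\theta_s=4\Lambda\lambda_s$ give an expected increase of $\Psi$ of at least $\Lambda\mu\lambda(t)^2$. Otherwise the state does not change. Hence

$$\mathbb E\sum_t\lambda(t)^2\,\mathbf 1\{\mathcal U_t\ne\emptyset\}\le1/\mu.\tag{12}$$

Given the past, the probability that two or more MUs move in slot $t$ is at most $N^2\lambda(t)^2\mathbf 1\{\mathcal U_t\ne\emptyset\}$. By (12), almost surely this happens only finitely often.

Also, $\lambda_s^2T_s\ge1$, and the sum in (12) is almost surely finite. So all but finitely many stages contain a slot with no active MU. From that slot on, the state is constant until the stage ends.

Fix a sample path with both properties. By (1), $\Psi$ is eventually nondecreasing along it, so it tends to a limit $\Psi^\infty$.

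**Step 2) The potential increases by at most a constant times $\theta_s$ in stage $s$.** Let $(\mathbf a^{[s]},\mathbf x^{[s]})$ be the state at the end of stage $s$, where $s$ is large. No MU is active in it under the thresholds of stage $s$, so $b_{i,\mathbf a^{[s]}[i]}-r_i\le2\theta_sr_i$. Lemma 3 and (2) give

$$0\le\bar\Psi(\mathbf a^{[s]})-\Psi(\mathbf x^{[s]})\le2C_0\Lambda\theta_s.$$

Thus $\bar\Psi(\mathbf a^{[s]})\to\Psi^\infty$. Since $\bar\Psi$ takes finitely many values, $\bar\Psi(\mathbf a^{[s]})=\Psi^\infty$ for all large $s$. As $\theta_{s-1}\le4\theta_s$, the total increase of $\Psi$ during a late stage $s$ is at most

$$\Psi^\infty-\Psi(\mathbf x^{[s-1]})\le C_1\theta_s,\qquad C_1=8C_0\Lambda.\tag{13}$$

**Step 3) Convergence.** A change of AP in a late stage $s$ raises $\Psi$ by more than $\kappa_s\mu=s\theta_s\mu$. This contradicts (13) once $s>C_1/\mu$. So the association is eventually constant.

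Each remaining move is a WF update at the same AP, and it raises $\Psi$ by more than $\theta_s\mu$. By (13), stage $s$ contains at most $C_1/\mu$ moves. The function $\rho(\cdot\,;\mathbf Z_i)$ is $e^{-2\Lambda}$-strongly concave on $\mathcal X_{i,\mathbf a[i]}$ and is maximized there at $\mathbf y_i$. Each move therefore satisfies

$$\tfrac12e^{-2\Lambda}\|\mathbf y_i-\mathbf x_i\|^2\le v_i-r_i\le C_1\theta_s.$$

Since $\sum_s\sqrt{\theta_s}<\infty$, the trajectory has finite length and converges. At the end of each late stage, $r_i\ge(1-\kappa_s)b_i$ for all $i$. Both $r_i$ and $b_i$ are continuous in $\mathbf x$, so the limit is a JEP. This proves (a).

**Step 4) The rate.** Apply Proposition 1 to stage $s$ with $\delta=1/32$, noting that $32e<87$. Given the past, the expected number of its slots that are not at a $7\kappa_s$-JEP is at most $T_s/32+T_s/32=T_s/16$. This proves the second claim of (b). It also shows that the stage contains no $7\kappa_s$-JEP with conditional probability at most $1/16$.

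Let $s_0$ be the first stage with $7\kappa_{s_0}\le\epsilon$. Then $2^{s_0}<7/\epsilon$. Since $T_s=O(\Lambda^2s^28^s\log2N)$, the expected time to the first $\epsilon$-JEP is at most

$$\sum_{s\le s_0}T_s+\sum_{j\ge1}16^{-j}T_{s_0+j}=O\big(\Lambda^2s_0^2\,8^{s_0}\log2N\big).$$

This is the bound in (b). ∎

### E. Proof of Theorem 2

All weights are positive, so the algorithm stops exactly when the current state is an $\epsilon$-JEP. It remains to bound the number of iterations.

**Step 1) Committing a set $\mathcal S$ raises $\Psi$ by at least $\theta\omega(\mathcal S)/2$.** If $\mathcal C$ consists of large MUs, a nonempty committed set is a single MU. By (1) and (4), the increase exceeds $\theta\eta=\theta\omega(\mathcal S)/2$.

Otherwise $\mathcal S$ has volume $V=\omega(\mathcal S)\le\theta/6$. Let $d^k=\sum_{i\in\mathcal S}(y_i^k-x_i^k)/L^k$ be the relative change of the $k$th load. By (7), $\sum_kd^k\ge\theta V$. By (5), $d^k\ge-V$ and

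$$\sum_k(d^k)^2\le V^2+(e^V-1)^2\le3V^2.$$

Since $\log(1+d)\ge d-d^2$ for $d\ge-1/2$, the increase is at least $\theta V-3V^2\ge\theta V/2$.

**Step 2) Productive iterations.** Call an iteration that does not stop *productive* if $\mathcal C$ consists of large MUs or $\omega(\mathcal C)>2\eta$. We claim that its expected committed weight is at least $\eta/4$.

If $\omega(\mathcal C)\le2\eta$, a single large MU moves and the claim is clear. Otherwise, Markov's inequality gives $\Pr(\omega(\mathcal S\setminus\{i\})\le\eta)\ge1/2$ for each $i\in\mathcal C$. This event is independent of $\{i\in\mathcal S\}$. Together the two events imply $\omega(\mathcal S)\le2\eta$: in the small class because $\omega_i\le\eta$, and in the large class because they force $\mathcal S=\{i\}$. The expected committed weight is therefore at least

$$\sum_{i\in\mathcal C}\frac{q\,\omega_i}2=\frac\eta4.$$

By Step 1, a productive iteration raises $\Psi$ by at least $\theta\eta/8=\theta^2/96$ in conditional expectation, and no iteration lowers it. Hence the expected number of productive iterations is at most $96\Lambda/\theta^2$.

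**Step 3) The other iterations.** In any other iteration that does not stop, all active MUs move, and their volume is at most $2\eta\le\kappa$. Apply Lemma 2 with $n=1$. It shows that any MU with $r_i<(1-\epsilon)b_i$ in the new state has $r_i>\kappa>\eta$. Such an MU is active and large. So the next iteration either stops or is productive.

The total number of iterations is thus at most twice the number of productive ones, plus two. The expected number of slots is at most

$$5\Big(\frac{192\Lambda}{\theta^2}+2\Big)=O(\Lambda/\epsilon^2).$$

In particular, the algorithm stops with probability 1. ∎

## References

[1] M. Hong, A. Garcia, J. Barrera and S. G. Wilson, "Joint access point selection and power allocation for uplink wireless networks," arXiv:1207.4393, 2012.

[2] M. Hong, A. Garcia and J. Alviar, "Joint distributed access point selection and power allocation in cognitive radio networks," arXiv:1102.2176, 2011.

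[3] W. Yu, W. Rhee, S. Boyd and J. M. Cioffi, "Iterative water-filling for Gaussian vector multiple-access channels," *IEEE Trans. Inf. Theory*, 2004.

[4] M. Hong and Z.-Q. Luo, "Distributed linear precoder optimization and base station selection for an uplink heterogeneous network," arXiv:1205.0181, 2012.

[5] C. Singh, A. Kumar and R. Sundaresan, "Combined base station association and power control in multichannel cellular networks," *IEEE/ACM Trans. Netw.*, 2016.

[6] D. Bethanabhotla, O. Bursalioglu, H. Papadopoulos and G. Caire, "Optimal user-cell association for massive MIMO wireless networks," arXiv:1407.6731, 2014.

[7] E. Even-Dar and Y. Mansour, "Fast convergence of selfish rerouting," *Proc. SODA*, 2005.

[8] P. Berenbrink, T. Friedetzky, L. A. Goldberg, P. Goldberg, Z. Hu and R. Martin, "Distributed selfish load balancing," *Proc. SODA*, 2006.

[9] S. Fischer, H. Räcke and B. Vöcking, "Fast convergence to Wardrop equilibria by adaptive sampling methods," *Proc. STOC*, 2006.

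[10] B. Awerbuch, Y. Azar and R. Khandekar, "Fast load balancing via bounded best response," *Proc. SODA*, 2008.

[11] H. Ackermann, P. Berenbrink, S. Fischer and M. Hoefer, "Concurrent imitation dynamics in congestion games," arXiv:0808.2081, 2008.

[12] S. Chien and A. Sinclair, "Convergence to approximate Nash equilibria in congestion games," *Proc. SODA*, 2007.

[13] B. Nazer and M. Gastpar, "Computation over multiple-access channels," *IEEE Trans. Inf. Theory*, 2007.

[14] Z.-Q. Luo and P. Tseng, "Error bounds and convergence analysis of feasible descent methods: a general approach," *Ann. Oper. Res.*, 1993.

[15] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, vol. 49, pp. 263–265, 1952.
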